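# ON THE HARDNESS OF CHOOSING OPTIMAL SHIFTS FOR GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*The mixed splitting iteration for saddle point problems converges for all symmetric positive definite shifts. This paper shows that choosing a good sparse shift is intractable in the worst case. For diagonal shifts and a nonsymmetric positive definite (1,1)-block, it is NP-hard to decide whether the best convergence factor is at most $\delta$ or at least $1-\delta$, even for exponentially small $\delta$. For $k$ scalar parameters acting on prescribed groups of unknowns, the best factor can be approximated to any precision in polynomial time with exponent $O(k)$. Under the exponential time hypothesis no exponent $o(k)$ is possible, even for a diagonal (1,1)-block. Both statements on $k$ parameters also hold for the HSS iteration. Finally, for shifts made of $4\times4$ blocks with zero corners, the least condition number of the scaled saddle point matrix is NP-hard to approximate within an exponential factor.*

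**Keywords:** Saddle point problem, mixed splitting, shift-splitting, optimal parameters, NP-hardness.

**MSC2020:** 65F08, 65F10 and 68Q17.

## 1. Introduction

We study linear systems of order $N=n+m$ with the structure

$$\mathcal{A}u\equiv\begin{pmatrix}A&B^T\\-B&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=b. \tag{1}$$

Here $A\in\mathbb{R}^{n\times n}$ has positive definite symmetric part $H$, the matrix $B\in\mathbb{R}^{m\times n}$ has full row rank, and $C$ is symmetric positive semidefinite. Such matrices are nonsingular [5]. The standard example is the discrete Oseen problem.

Shift-splitting was introduced by Bai et al. [3] and applied to saddle point problems, with one parameter, by Cao et al. [7]. Under various assumptions on the blocks, Chen and Ma [9], Salkuyeh et al. [19] and Cao et al. [8] studied the two-parameter preconditioner

$$\frac12\begin{pmatrix}\alpha I+A&B^T\\-B&\beta I+C\end{pmatrix}. \tag{2}$$

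Beik [4] placed these methods in the class of mixed splittings (MS), which contains

$$\mathcal{P}_{MS}=\tfrac12(\Omega+\mathcal{A}),\qquad \Omega=\operatorname{diag}(P,Q), \tag{3}$$

for all symmetric positive definite $P$ and $Q$. We call $\Omega$ the *shift*. That paper tests $P=\gamma H$, $Q=\beta I$ and proposes the study of the other members of the class. Later variants have further parameters, which are selected through surrogates such as a Frobenius norm [1].

Every shift gives a convergent iteration, so the remaining question is which shift to take. The shift should be sparse, since systems with $\Omega+\mathcal A$ must be solved.

Several neighboring problems are tractable. For a symmetric positive definite matrix, finding the best preconditioner with a given sparsity pattern is a convex problem [14]. Optimal diagonal scalings can be computed by semidefinite programming [17] and approximated by faster methods [15]. Recently, Doğan et al. [12] proved that minimizing the condition number of a general matrix over block diagonal scalings is geodesically convex.

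We prove that the choice of the shift in (3) behaves differently.

- For diagonal shifts and nonsymmetric $A$, it is NP-hard to distinguish a best convergence factor of at most $2^{-N}$ from one of at least $1-2^{-N}$. This holds for sparse matrices with condition number at most $2$ (Theorem 2.1).
- For $k$ scalar parameters on prescribed groups of unknowns, the exponent of the optimal running time is of order $k$, assuming the exponential time hypothesis (Theorem 2.2). The same holds for the Hermitian and skew-Hermitian splitting (HSS) iteration [2, 5] (Proposition 2.1).
- For (2) with nonsymmetric $A$, the useful ratios $\beta/\alpha$ can be confined to any neighborhood of any prescribed finite set (Proposition 2.2).
- For shifts with $4\times4$ blocks, prescribing one pair of zeros in each block makes the optimal condition number NP-hard to approximate (Theorem 2.3).

The closest hardness results known to us come from control theory. They concern stabilization with bounded feedback gains [6] and pole placement by output feedback [13]. They do not cover the present situation, where every admissible choice is stable and only the rate is in question.

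Section 2 contains the theorems and their proofs. Section 3 works out a small example, and Section 4 records the limits of the results.

**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho$ for the spectral radius, $\kappa(X)=\|X\|\|X^{-1}\|$, and $\|v\|_Z=(v^TZv)^{1/2}$. A complex matrix $X$ is *accretive* if $X+X^*\succeq0$. The first $n$ indices in (1) are *primal* and the others are *dual*. Inputs to algorithms are rational numbers written in binary. A *formula* is a conjunction of clauses, each with three literals on distinct variables, in which each variable occurs at most four times. Satisfiability of such formulas is NP-complete [20].

## 2. Main results

The MS iteration belonging to (3) is

$$(\Omega+\mathcal A)u^{(j+1)}=(\Omega-\mathcal A)u^{(j)}+2b,$$

with iteration matrix $\Gamma_\Omega=(\Omega+\mathcal A)^{-1}(\Omega-\mathcal A)$. Put

$$M=\Omega^{-1/2}\mathcal A\,\Omega^{-1/2}=M_H+M_S,$$

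where $M_H\succeq0$ is symmetric and $M_S$ is skew-symmetric. The eigenvalues $\lambda$ of $M$ and $z$ of $\Gamma_\Omega$ are related by

$$z=\frac{1-\lambda}{1+\lambda},\qquad 1-|z|^2=\frac{4\operatorname{Re}\lambda}{|1+\lambda|^2}. \tag{4}$$

If $\mathcal Au=\lambda\Omega u$ with $u\ne0$, then $x\neq0$ because $B^T$ is injective. Moreover, $(\operatorname{Re}\lambda)\,u^*\Omega u=x^*Hx+y^*Cy>0$. Thus $\rho(\Gamma_\Omega)<1$ for every shift; compare [4].

The first lemma turns bounds on eigenvalues into bounds on norms. Its Schur form argument follows Davies and Simon [11].

**Lemma 2.1.** *(a) An accretive matrix $X$ of order $N$ satisfies $\|X\|\le2N\rho(X)$.*

*(b) Let $\rho(\Gamma_\Omega)\le1-\delta$ with $\delta>0$, and put $\Theta=4N/\delta$. Then every eigenvalue of $M$ has $\operatorname{Re}\lambda\ge\delta/2$ and $|\lambda|\le2/\delta$. Furthermore,*

$$\|M\|\le\Theta,\qquad \|(M-\mathrm i\omega I)u\|\ge\|u\|/\Theta\quad(\omega\in\mathbb R,\ u\in\mathbb C^N). \tag{5}$$

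*Proof.* Let $(t_{ij})$ be a Schur form of $X$. The $2\times2$ principal minors of its Hermitian part give $|t_{ij}|^2\le4\operatorname{Re}t_{ii}\operatorname{Re}t_{jj}$ for $i<j$. Hence all entries have modulus at most $2\rho(X)$, which proves (a).

The eigenvalue bounds in (b) follow from $\lambda=(1-z)/(1+z)$. The matrices $M$ and $(M-\mathrm i\omega I)^{-1}$ are accretive and have spectral radius at most $2/\delta$. Applying (a) to them gives (5). □

**Diagonal shifts:**

We shall represent a clause by the skew-symmetric matrix

$$F=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix},\qquad F^TF=3I.$$

Under positive diagonal scaling its eigenvalues stay on the imaginary axis. Attaching one suitable $2\times2$ block moves all of them to $1$.

The polynomial $10t^3-21t^2+10t-1$ has alternating signs at $0,\frac13,1,2$, so it has three positive roots $d_1,d_2,d_3$. Set $d_0=10/9$, $D_0=\operatorname{diag}(d_0,d_1,d_2,d_3)$ and $\tilde F=D_0^{1/2}FD_0^{1/2}$.

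**Lemma 2.2.** *Let $g=\sqrt{32/3}$ and $e=(1,0,0,0)^T$. All eigenvalues of the following matrices equal $1$:*

$$M_{\rm on}=\begin{pmatrix}\tilde F&-ge&0\\ ge^T&6&1\\0&-1&0\end{pmatrix},\qquad M_{\rm off}=\begin{pmatrix}0&1\\-1&2\end{pmatrix}.$$

*Proof.* The claim for $M_{\rm off}$ is immediate. The elementary symmetric functions of $d_1,d_2,d_3$ are $\frac{21}{10},1,\frac1{10}$, and $\det F=9$. Therefore

$$\det(tI+\tilde F)=t^4+\left(\tfrac{21}{10}d_0+1\right)t^2+\tfrac9{10}d_0=t^4+\tfrac{10}3t^2+1.$$

The minor obtained by deleting the first row and column is $t(t^2+1)$. Expanding along the two coupling entries gives

$$\det(tI+M_{\rm on})=\left(t^4+\tfrac{10}3t^2+1\right)(t^2+6t+1)+\tfrac{32}3t^2(t^2+1)=(t+1)^6.\qquad\square$$

**Theorem 2.1.** *From a formula and a rational $\delta\in(0,\frac12)$, one can construct in polynomial time a matrix (1) with the following properties.*

*(a) Its order is ten times the number of clauses, $C=0$, and $H$ is diagonal. Each row has at most seven nonzero entries, and $\kappa(\mathcal A)\le2$.*

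*(b) If the formula is satisfiable, then $\rho(\Gamma_\Omega)\le\delta$ for some diagonal shift.*

*(c) If it is not satisfiable, then $\rho(\Gamma_\Omega)>1-\delta$ for every diagonal shift.*

*In particular, distinguishing the two cases is NP-hard for each fixed $\delta$, and also for $\delta=2^{-N}$.*

*Proof.* Put $\Theta=4N/\delta\ge80$ and $\varepsilon=1/(K_0\Theta^8)$, where $K_0\geq1$ is an absolute integer constant fixed below. The nonzero entries of $\mathcal A$ are as follows.

1. Each clause has indices $c_0,c_1,c_2,c_3$, which carry the block $F+\varepsilon\operatorname{diag}(1,1,1,0)$.
2. Each of its three literals has its own indices $p,p'$, which carry the block $\begin{pmatrix}10\varepsilon^2&1\\-1&2\varepsilon^2\end{pmatrix}$. We also set $\mathcal A_{pc_0}=-\mathcal A_{c_0p}=4\varepsilon$.
3. For each unordered pair of complementary occurrences of a variable, with first indices $p$ and $q$, we set $\mathcal A_{pq}=-\mathcal A_{qp}=\varepsilon$.

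Declare the indices $c_3$ dual and all others primal. Then $C=0$, $H$ is a positive diagonal matrix, and the rows of $B$ are nonzero with disjoint supports. An occurrence is complementary to at most three others, which gives the sparsity bound. At $\varepsilon=0$ the singular values are $1$ and $\sqrt3$. The remaining part has absolute row and column sums at most $13\varepsilon$. This proves (a).

For (b), fix a satisfying assignment and select one true literal in each clause. Define $D=\Omega^{-1}$ to be $D_0$ on each clause, and put

$$(D_{pp},D_{p'p'})=\begin{cases}\left(\tfrac35\varepsilon^{-2},\tfrac53\varepsilon^2\right)&\text{for a selected occurrence},\\[2pt](\varepsilon^2,\varepsilon^{-2})&\text{otherwise}.\end{cases} \tag{6}$$

No two selected occurrences are complementary, so the entries in item 3 remain $O(\varepsilon)$ in $M=D^{1/2}\mathcal AD^{1/2}$.

Up to entries of size $O(\varepsilon)$, a clause and its selected literal form $M_{\rm on}$, because $16\cdot\frac35\cdot\frac{10}9=\frac{32}3$. Each other literal forms $M_{\rm off}$. By sparsity, $\|M-M_0\|=O(\varepsilon)$, where $M_0$ is a direct sum of these blocks.

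Lemma 2.2 gives $(I-M_0)^6=0$. Hence, for an absolute constant $K_0$,

$$\|(I-M)^6\|\le K_0\varepsilon\le\delta^6. \tag{7}$$

All eigenvalues of $M$ therefore satisfy $|1-\lambda|\le\delta$, and (b) follows from (4).

For (c), suppose that some diagonal shift $\Omega=D^{-1}$ has $\rho(\Gamma_\Omega)\le1-\delta$. Then (5) holds. We construct a satisfying assignment.

Fix a clause. Let $d$ be the largest of its four entries of $D$, attained at the index $c$. All off-diagonal entries of $F$ have modulus one, so $\|M\|\le\Theta$ shows that the other three entries are at most $\Theta^2/d$.

Choose two of $c_1,c_2,c_3$ different from $c$. The corresponding columns of $M$ are supported in the clause, and their entries outside row $c$ have modulus at most $\Theta^2/d$. Some unit vector $u$ supported on these two indices has $(Mu)_c=0$. Thus $1/\Theta\le\|Mu\|\le3\Theta^2/d$, that is,

$$d\le3\Theta^3. \tag{8}$$

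Next take a unit eigenvector of the scaled block $F$ of this clause, with eigenvalue $\mathrm i\omega$, and extend it by zero to a vector $u$. Select the literal of the clause for which $D_{pp}$ is largest. By (5),

$$\frac1\Theta\le\|(M-\mathrm i\omega I)u\|\le\varepsilon d+7\varepsilon\sqrt{dD_{pp}}.$$

By (8), $\varepsilon d\le1/(2\Theta)$. Using (8) once more, we obtain

$$D_{pp}\ge\frac1{588\,\varepsilon^2\Theta^5}.$$

If two selected literals were complementary, item 3 would give an entry of $M$ of modulus at least

$$\frac{1}{588\,\varepsilon\Theta^5}\ge\frac{\Theta^3}{588}>\Theta,$$

contrary to (5). Hence all selected literals can be made true simultaneously. □

**Remark 2.1.** *For a rational shift, the inequality $\rho(\Gamma_\Omega)<r$ can be tested in polynomial time by the Schur–Cohn criterion [16]. So, unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm finds a diagonal shift with factor below $1-2^{-N}$ whenever one with factor at most $2^{-N}$ exists.*

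**Remark 2.2.** *By (4), $\rho(I-\Omega^{-1}\mathcal A)\ge\rho(\Gamma_\Omega)$. Together with (7), this shows that Theorem 2.1 also holds for the Richardson iteration with a positive diagonal preconditioner.*

**Shifts with $k$ parameters:**

Suppose now that the indices are partitioned into $k$ classes, each entirely primal or entirely dual. The shift is diagonal and constant on each class, and the partition is part of the input. The preconditioner (2) is the case $k=2$. Let $\rho_*$ be the infimum of $\rho(\Gamma_\Omega)$ over the $k$ positive parameters.

Our lower bound uses the classical fact that a mode decays exponentially along a uniform chain when its frequency lies outside the band of the chain.

A *spider* is a tree with the following parts. Its *core* is a path with two or three vertices, starting at a vertex $c$. It has between one and four *arms*, each a path with $L\ge2$ vertices. The first vertex of each arm is joined to $c$ by a *link*, and the last vertex is its *tip*. The *weight* of an edge is the modulus of the corresponding matrix entry.

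**Lemma 2.3.** *Let $S$ be a real skew-symmetric matrix whose graph is a spider. Suppose that the edges inside arm $j\geq 1$ have weight $\mu_j/2$, and let $\mu_0$ be the norm of the core block. Let $0<\tau\le1$.*

*(a) If $\mu_0\ge(1+\tau)\max_{j\ge1}\mu_j$, then $S$ has a unit eigenvector whose entries at the tips have modulus at most $(1+\tau)^{1-L}$.*

*(b) Let $\max_{j\ge1}\mu_j\ge(1+\tau)\mu_0$, $R\ge2$, $L\ge1/\tau$ and $\theta=1/(12R^2L^2)$. Suppose that the core and arm weights lie in $[1/R,R]$ and the link weights lie in $[\theta/R,\theta R]$. Let $u$ be a unit vector and $\omega$ a real number. If $\|(S-\mathrm i\omega I)u\|\le\zeta$ and all tip entries of $u$ have modulus at most $\zeta$, then $\zeta\ge(RL)^{-K_1}$, where $K_1$ is an absolute constant.*

*Proof.* Since the graph is a tree, a diagonal unitary similarity takes $S$ to $\mathrm iW$, where $W$ is the symmetric matrix of weights. We may therefore work with $W$.

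For a unit vector $v$, put $r=(W-\omega I)v$. Write $v_1,\dots,v_L$ for the entries on arm $j$, and let $g_j$ be its link weight. With $v_0=2g_jv_c/\mu_j$ and $v_{L+1}=0$, we have

$$v_{l-1}=\frac{2\omega}{\mu_j}v_l-v_{l+1}+\frac2{\mu_j}r_l,\qquad1\le l\le L. \tag{9}$$

The homogeneous part is the recurrence of the Chebyshev polynomials $U_l$ of the second kind, evaluated at $\omega/\mu_j$.

(a) Take an eigenvector for the largest eigenvalue $\omega$ of $W$. Then $\omega\ge\mu_0$ and $v_1=U_{L-1}(\omega/\mu_j)v_L$. Since $U_{L-1}(t)\ge t^{L-1}$ for $t\ge1$, the claim follows.

(b) Let $v$ correspond to $u$. Call arm $j$ *open* if $|\omega|\le\mu_j$, and *closed* otherwise. On $[-1,1]$ we have $|U_l|\le l+1$. So, on an open arm, (9) gives

$$|v_l|\le(L+1)(\zeta+LR\zeta)\le4L^2R\zeta,\qquad0\le l\le L. \tag{10}$$

The block of $W$ on an arm has norm $\mu_j\cos(\pi/(L+1))\le\mu_j-1/(RL^2)$. So, on a closed arm,

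$$\|(v_1,\dots,v_L)\|\le R^2L^2(\zeta+\theta|v_c|). \tag{11}$$

Suppose first that some arm is open. Then $|\omega|\le2R$, and (10) with $l=0$ gives $|v_c|\le4L^2R^3\zeta/\theta$. By (10) and (11), all arm entries are at most $(RL)^{O(1)}\zeta$. The equations at $c$ and at the next core vertex give a bound of the same form for the rest of the core. Since $\|v\|=1$, the claim follows.

Suppose instead that all arms are closed. Then $|\omega|-\mu_0\ge\tau\mu_0\ge1/(RL)$, so the core part of $v$ has norm at most $RL(\zeta+2\theta R)$. Adding (11) over the arms gives

$$1\le6R^2L^2(\zeta+\theta)=\frac{\zeta+\theta}{2\theta}.$$

Hence $\zeta\ge\theta$. □

The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. It implies that no algorithm decides whether a graph with $\nu$ vertices has a clique of size $h$ in time $f(h)\nu^{o(h)}$, for any computable $f$ [10].

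**Theorem 2.2.** *Let $\mathcal L$ denote the length of the input.*

*(a) For rational $r\in(0,1)$, one can decide whether $\rho_*<r$ in time $N^{O(k)}\mathcal L^{O(1)}$. Thus $\rho_*$ can be approximated by bisection.*

*(b) There is an absolute constant $K_2$ such that, under ETH, no algorithm with running time $f(k)\mathcal L^{o(k)}$, with $f$ computable, distinguishes*

$$\rho_*\le1-N^{-K_2}\qquad\text{from}\qquad\rho_*\ge1-2^{-N^{1/7}}$$

*for large $N$. When $k$ is unrestricted, this problem is NP-hard. Both assertions hold even if $A$ is diagonal and $C=0$.*

*Proof.* (a) The inequality $\rho(\Gamma_\Omega)<r$ says that all zeros of

$$z\mapsto\det\big(rz(\Omega+\mathcal A)-(\Omega-\mathcal A)\big)$$

lie in the open unit disk. This polynomial has degree exactly $N$. The Schur–Cohn criterion [16] expresses the condition by $N$ strict determinantal inequalities. They are polynomial in the parameters, have degree $N^{O(1)}$, and can be computed by interpolation within the stated time.

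Solvability of $s$ polynomial inequalities of degree $d$ in $k$ real variables can be decided in time $(sd)^{O(k)}$ times a polynomial in the coefficient length [18]. This proves (a).

(b) Take a graph on $\{1,\dots,\nu\}$ and a clique size $2\le h\le\nu$. By adding isolated vertices, we may assume that $\nu$ is large. We use primal parameters $\alpha_0,\dots,\alpha_h$ and dual parameters $\beta_0,\dots,\beta_h$, so $k=2h+2$. Put

$$\xi_i=(\alpha_0/\alpha_i)^{1/2},\qquad\eta_i=(\beta_0/\beta_i)^{1/2},\qquad\tau=\frac1{20\nu}.$$

*Step 1: a system of inequalities.* For $1\le i\le h$, consider

$$\xi_i\eta_i\le1+\tau,\qquad1\le(1+\tau)\xi_i,\qquad1\le(1+\tau)\nu\eta_i. \tag{12}$$

For $1\le i<j\le h$ and each ordered pair $(a,a')$ of equal or nonadjacent vertices, consider also

$$1\le\max\left\{\frac{\xi_i}{a+\frac34},\ \left(a-\tfrac34\right)\eta_i,\ \frac{\xi_j}{a'+\frac34},\ \left(a'-\tfrac34\right)\eta_j\right\}. \tag{13}$$

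If $a_1,\dots,a_h$ is a clique, set $\xi_i=a_i$ and $\eta_i=1/a_i$. Then each right side is at least $1+\tau$ times its left side.

Conversely, suppose that each left side is at most $1+\tau$ times its right side. From (12) we get $\eta_i\le(1+\tau)^2/\xi_i$ and

$$\tfrac12<(1+\tau)^{-2}\le\xi_i\le(1+\tau)^4\nu<\nu+\tfrac12.$$

Let $a_i\in\{1,\dots,\nu\}$ be a nearest integer to $\xi_i$. Then

$$(1+\tau)\frac{\xi_i}{a_i+\frac34}<1,\qquad(1+\tau)\left(a_i-\tfrac34\right)\eta_i\le(1+\tau)^3\frac{a_i-\frac34}{a_i-\frac12}<1.$$

So $(a_i,a_j)$ cannot be one of the pairs in (13), and the $a_i$ form a clique.

*Step 2: the matrix.* Set $R=\nu^2$, $L=62\nu^2$, $\theta=1/(12R^2L^2)$ and $\varepsilon=2^{-3\nu}$. Then $(1+\tau)^{1-L}\le\varepsilon$.

Since $\xi_0=\eta_0=1$, every term in (12) and (13) has the form $w\xi_i\eta_j$ with $w>0$ rational. An entry $w$ of $B$ between primal class $i$ and dual class $j$ has weight $(\alpha_0\beta_0)^{-1/2}w\xi_i\eta_j$ in $M$.

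We build one spider for each inequality. Its core is a single edge representing the left side, with $c$ primal. Each term $w\xi_i\eta_j$ on the right gives an arm with entries $w/2$. This arm alternates between dual class $j$ and primal class $i$, beginning with a dual vertex and ending with a primal tip. All links have entry $\theta$. We also add one isolated index to each primal class.

The edges define $B$. Let $C=0$, and let $A$ be diagonal, with entry $1$ at tips and isolated indices and $\varepsilon$ elsewhere. The dual vertices can be matched with distinct primal neighbors. A forest has at most one perfect matching, so the corresponding minor of $B$ is nonzero. Thus $\mathcal A$ has the form (1).

There are at most $2\nu^4$ spiders, so $\nu\le N\le500\nu^6\le\nu^7$. The input has length polynomial in $\nu$.

*Step 3: a clique exists.* Take $\alpha_0=\beta_0=1$ and the values $\xi_i,\eta_i$ of Step 1. Every spider of $M_S$ then satisfies the hypotheses of Lemma 2.3(b). Moreover, $\|M_H\|\le R$, $\|M_S\|\le2R$, and the tip entries of $M_H$ are at least $1$.

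For an eigenpair $(\lambda,u)$ of a spider block of $M$ with $\|u\|=1$, we have $\operatorname{Re}\lambda=u^*M_Hu$. Therefore

$$\|(M_S-\mathrm i\operatorname{Im}\lambda\,I)u\|=\|(M_H-\operatorname{Re}\lambda\,I)u\|\le\|M_Hu\|\le\sqrt{R\operatorname{Re}\lambda}.$$

The tip entries of $u$ obey the same bound. The lemma gives $\operatorname{Re}\lambda\ge\nu^{-O(1)}$, while $|\lambda|\le3R$. The isolated indices give eigenvalues in $[1,R]$. By (4), $\rho_*\le1-N^{-K_2}$.

*Step 4: no clique exists.* Suppose that some parameters give $\rho(\Gamma_\Omega)\le1-\delta$ with $\delta=2^{-\nu}$. Each $1/\alpha_i$ is an eigenvalue of $M$, so $1/\alpha_i\le2/\delta$.

By Step 1, some spider satisfies the hypothesis of Lemma 2.3(a). Hence there is a unit vector $u$ with

$$M_Su=\mathrm i\omega u,\qquad\|M_Hu\|\le3\varepsilon\max_i\alpha_i^{-1}\le6\varepsilon/\delta. \tag{14}$$

Now (5) implies $\delta^2\le24N\varepsilon$, that is, $2^\nu\le24N$. This is false for large $\nu$. Consequently $\rho_*\ge1-2^{-\nu}\ge1-2^{-N^{1/7}}$.

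The reduction takes polynomial time and has $k=2h+2$, so both assertions follow from the corresponding facts for cliques. □

Let $\mathcal H$ and $\mathcal S$ be the symmetric and skew-symmetric parts of $\mathcal A$. The HSS iteration with shift $\Omega$ has the iteration matrix

$$(\Omega+\mathcal S)^{-1}(\Omega-\mathcal H)(\Omega+\mathcal H)^{-1}(\Omega-\mathcal S).$$

**Proposition 2.1.** *Theorem 2.2 remains true when $\Gamma_\Omega$ is replaced by the HSS iteration matrix.*

*Proof.* In (a), replace $\Omega\pm\mathcal A$ by $(\Omega\pm\mathcal H)\Omega^{-1}(\Omega\pm\mathcal S)$ and clear denominators.

For (b), use the same matrices. The iteration matrix is similar to $UK$, where

$$U=(I-M_S)(I+M_S)^{-1},\qquad K=(I-M_H)(I+M_H)^{-1}.$$

Here $U$ is orthogonal, $\|K\|\le1$, and $\|(I-K)u\|\le2\|M_Hu\|$. The isolated indices contribute the same eigenvalues as before.

In Step 3, let $UKu=zu$ on a spider, with $\|u\|=1$, and put $\zeta^2=u^*M_Hu$. Then

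$$1-|z|^2=1-\|Ku\|^2\ge\zeta^2/R^2,\qquad\|(U-zI)u\|\le2\sqrt R\,\zeta.$$

Let $z_0=(1-\mathrm i\omega)/(1+\mathrm i\omega)$ be the eigenvalue of the normal matrix $U$ nearest to $z$. Then $\|(U-z_0I)u\|\le4\sqrt R\,\zeta$. The identity

$$M_S-\mathrm i\omega I=-\tfrac12(1+\mathrm i\omega)(I+M_S)(U-z_0I)$$

and Lemma 2.3(b) give $\zeta\ge\nu^{-O(1)}$, as required.

In Step 4, the vector in (14) satisfies $Uu=z_0u$ with $|z_0|=1$. Thus $\|(UK-z_0I)u\|\le12\varepsilon/\delta$. The matrix $I-\bar z_0UK$ is accretive, so its inverse has norm at most $2N/\delta$ by Lemma 2.1(a). We again reach the contradiction $\delta^2\le24N\varepsilon$. □

For nonsymmetric $A$, the same mechanism already appears in the two-parameter method (2).

**Proposition 2.2.** *Let $\Lambda\subset(0,\infty)$ be finite and nonempty, and let $\mathcal U$ be an open set containing it. There are constants $c_1,c_2>0$ and matrices (1) of arbitrarily large order $N$, with $C=0$, such that $\Omega=\operatorname{diag}(\alpha I,\beta I)$ satisfies*

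$$\rho(\Gamma_\Omega)\le1-N^{-c_1}\quad\text{if }\alpha=1,\ \beta\in\Lambda,$$

$$\rho(\Gamma_\Omega)\ge1-e^{-c_2N}\quad\text{if }\beta/\alpha\notin\mathcal U.$$

*Proof.* Put $\eta=(\alpha/\beta)^{1/2}$, and call $\eta$ *good* if $\eta^{-2}\in\Lambda$. Cover the values with $\eta^{-2}\notin\mathcal U$ by finitely many intervals $[a,b]$, $(0,b]$ or $[a,\infty)$ that contain no good value. Choose $a'<a$ and $b'>b$ so that the enlarged closed intervals still contain none.

We build one spider for each interval. Edges between primal vertices now belong to the skew-symmetric part of $A$. The core is a primal–primal–dual path with unit entries. The first arm is entirely primal. The second arm alternates as before, with $L$ even. Choose the arm entries so that, in $M$,

$$\alpha\mu_0=\sqrt{1+\eta^2},\qquad\alpha\mu_1=\sqrt{1+(a')^2},\qquad\alpha\mu_2=\eta\sqrt{1+(b')^{-2}}.$$

Omit the first arm for $(0,b]$ and the second for $[a,\infty)$.

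The ratio $\mu_0/\mu_1$ increases through $1$ at $a'$, and $\mu_0/\mu_2$ decreases through $1$ at $b'$. So, for some fixed $\tau>0$, Lemma 2.3(a) applies throughout the original interval. For a fixed large $R$, links $\theta$ and all large $L$, Lemma 2.3(b) applies at all good values with $\alpha=1$.

Let $H$ be diagonal, with entry $1$ at tips and $\varepsilon=(1+\tau)^{1-L}$ elsewhere. The matching argument again shows that $B$ has full row rank. The argument of Step 3 gives the first bound.

For the second, apply (5) with $\delta=1-\rho(\Gamma_\Omega)$ to the eigenvector from Lemma 2.3(a). Since $1/\alpha$ is an entry of $M$, we get $1/\Theta\le3\varepsilon/\alpha\le3\varepsilon\Theta$. Hence $\delta\le4N\sqrt{3\varepsilon}$. As $N=O(L)$, the bound follows for large $L$. □

**Shifts with a prescribed pattern:**

When (3) is used inside a Krylov method, one usually considers condition numbers. After scaling by $\Omega$, the inner systems have the matrix $I+M$, and the outer system has a multiple of $(I+M^{-1})^{-1}$.

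For accretive $X$, the quantity $\|(I+X)u\|^2$ lies between $\|u\|^2+\|Xu\|^2$ and twice that sum. Applying this to $M$ and $M^{-1}$ gives the upper bound in

$$\kappa(M)\le\kappa(I+M)\,\kappa(I+M^{-1})\le2\kappa(M).$$

The lower bound is submultiplicativity. Thus $\kappa(M)$ measures the combined conditioning of the two systems. For symmetric $A$, it is also the condition number in the standard bound for MINRES, applied to the symmetric form of (1) with preconditioner $\Omega$.

Call a shift *admissible* if $P$ and $Q$ are block diagonal with $4\times4$ blocks whose $(1,4)$ and $(4,1)$ entries vanish.

**Theorem 2.3.** *From a formula and a rational $\delta\in(0,\frac12)$, one can construct in polynomial time a matrix (1) with $A=I$, $C=0$ and $B$ square, whose order does not depend on $\delta$, such that:*

*(a) if the formula is satisfiable, then $\kappa(M)\le1+\delta$ for some admissible shift;*

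*(b) otherwise, $\kappa(M)>1/\delta$ for every admissible shift.*

*Proof.* For square $B$ and $C=0$, put $X=Q^{-1/2}BP^{-1/2}$. Then $-X$ is a block of $M$ and $-X^{-1}$ is a block of $M^{-1}$, so $\kappa(M)\ge\kappa(X)$. Replacing $(P,Q)$ by $(tP,Q/t)$ leaves $X$ unchanged, and $\kappa(M)\to\kappa(X)$ as $t\to\infty$. It suffices to prove the corresponding strict bounds for $\kappa(X)$.

In $\mathbb R^4$, put

$$\ell=e_1-e_4,\qquad v_1=-e_2,\qquad v_2=-e_3,\qquad v_3=(1,1,1,1)^T,$$

and let $w_{\rm true}=v_1+v_2$ and $w_{\rm false}=v_3$. All $v_r$ and $w_t$ are orthogonal to $\ell$. If $Z$ is positive definite with $Z_{14}=0$, then $\|\ell\|_Z=\|e_1+e_4\|_Z$. Since $e_1+e_4=v_1+v_2+v_3$, it follows that

$$\max_r\|v_r\|_Z\ge\tfrac13\|\ell\|_Z,\qquad\max_t\|w_t\|_Z\ge\tfrac12\|\ell\|_Z. \tag{15}$$

Use one block index $0$, one block index $i$ for each clause, and one block index $j$ for each variable. Let $p$ be their total number, and set $\sigma=\delta/(24p)$ and $s=2/(\sigma\delta)^3$. Define $E$ by the nonzero blocks

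$$E_{0i}=\sigma s\,e_1\ell^T,\qquad E_{j0}=\sigma s\,\ell e_1^T,\qquad E_{ij}=\frac\sigma s\,v_rw_t^T.$$

The last block is present when the $r$th literal of clause $i$ uses variable $j$, and $t$ is the truth value that makes this literal false.

We have $E_{0i}E_{ij}=0$ and $E_{ij}E_{j0}=0$. Hence $E^3=0$, and all diagonal blocks of $(I+E)^{-1}=I-E+E^2$ equal $I$.

Let $T$ have columns $\ell,e_2,e_3,e_1+e_4$. Let $T_1$ be block diagonal with $T$ on the clause blocks and $I$ elsewhere. Define $T_2$ in the same way with $T$ on the variable blocks. Set

$$B=T_1^T(I+E)T_2,$$

and write $P=T_2^TP'T_2$ and $Q=T_1^TQ'T_1$. Then $X$ has the same singular values as

$$X'=(Q')^{-1/2}(I+E)(P')^{-1/2}.$$

(a) Define pairs of vectors

$$(f_r,f_r')=(e_1-e_2,\ e_4-e_2),\quad(e_1-e_3,\ e_4-e_3),\quad(e_1,\ e_4)$$

for $r=1,2,3$, respectively, and put

$$Z_r=I+s^2\big(f_rf_r^T+f_r'(f_r')^T\big).$$

The corners of $Z_r$ vanish. The corners of $T^TZ_r^{-1}T$ also vanish, because $Z_r$ commutes with the exchange of coordinates $1$ and $4$. From $f_r-f_r'=\ell$ we obtain $Z_r\succeq\frac12s^2\ell\ell^T$, and therefore $\|\ell\|_{Z_r^{-1}}\le\sqrt2/s$. Finally, $f_r^Tv_q$ and $(f'_r)^Tv_q$ equal $1$ if $q=r$ and $0$ otherwise.

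Fix a satisfying assignment. For each clause, choose a true literal, say the $r$th, and set $P_i'=Z_r$. Set $Q_j'=Z_1$ for a true variable and $Q_j'=Z_3$ for a false one. Set $P_0'=I$, and complete the definition by $Q'=(P')^{-1}$. The resulting shift is admissible.

The diagonal blocks of $X'$ equal $I$. Its blocks $(0,i)$ and $(j,0)$ have norm at most $\sqrt2\sigma$. Its block $(i,j)$ has norm

$$\frac\sigma s\|v_r\|_{P_i'}\|w_t\|_{Q_j'}.$$

Both vector norms are at most $\sqrt{4+2s^2}\le3s$. One of them is at most $2$, since either the literal was not chosen or $t$ is not the assigned value. Thus $\|X'-I\|\le6\sigma p=\delta/4$, and $\kappa(X')<1+\delta$.

(b) Take any admissible shift. Rescale it so that $\|(X')^{-1}\|=1$, and write $\kappa=\|X'\|$. The diagonal blocks of $(X')^{-1}$ give, for every block index $a$,

$$P_a'\preceq(Q_a')^{-1},\qquad Q_a'\preceq(P_a')^{-1}. \tag{16}$$

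The blocks $P_i'$ and $Q_j'$ have zero corners. By (15), we can assign to each variable a value $t$ with $\|w_t\|_{Q'_j}\ge\frac12\|\ell\|_{Q'_j}$. Some clause $i$ is false under this assignment. Choose $r$ with $\|v_r\|_{P'_i}\ge\frac13\|\ell\|_{P'_i}$, and let $j$ be the variable of its $r$th literal.

The blocks $(0,i)$, $(j,0)$ and $(i,j)$ of $X'$, together with (16), give

$$\kappa\ge\sigma s\,\|e_1\|_{P_0'}\|\ell\|_{(P_i')^{-1}},$$

$$\kappa\ge\sigma s\,\|\ell\|_{(Q_j')^{-1}}\|e_1\|_{(P_0')^{-1}},$$

$$\kappa\ge\frac\sigma{6s}\,\|\ell\|_{P_i'}\|\ell\|_{Q_j'}.$$

Multiply these inequalities and use $\|v\|_Z\|v\|_{Z^{-1}}\ge\|v\|^2$. This yields $\kappa^3\ge\frac23\sigma^3s>\delta^{-3}$. □

**Remark 2.3.** *Without the prescribed zeros, minimizing $\kappa(M)$ is geodesically convex [12]. With the zeros, but with a symmetric positive definite matrix in place of $\mathcal A$, it is a convex problem [14]. Theorem 2.3 shows that the combination of a sparsity pattern and the saddle point structure makes it NP-hard.*

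## 3. An illustrative example

This section compares several shifts on the smallest matrix of Theorem 2.1. The entries of the table are proved bounds, and no computed data are used.

**Example 3.1.** *Take a formula with one clause, so that $n=9$ and $m=1$, and let $\varepsilon\to0$. Denote by $\Omega_1,\Omega_2,\Omega_3$ the shifts (6) obtained by selecting each of the three literals.*

*Table 1.* **Convergence factors for Example 3.1**

| Shift | $\rho(\Gamma_\Omega)$ |
|---|---|
| $\operatorname{diag}(\alpha I,\beta I)$, uniformly in $\alpha,\beta>0$ | $1-O(\varepsilon^{1/2})$ |
| $\operatorname{diag}(\gamma H,\beta I)$, uniformly in $\gamma,\beta>0$ | $1-O(\varepsilon)$ |
| $\Omega_1$, $\Omega_2$ or $\Omega_3$ | $O(\varepsilon^{1/6})$ |
| $(\Omega_1\Omega_2\Omega_3)^{1/3}$ | $1-O(\varepsilon)$ |

The third row follows from (7). For the others, put $\delta=1-\rho(\Gamma_\Omega)$. Lemma 2.1 gives $\operatorname{tr}M\ge5\delta$ and $M_{pp'}\le40/\delta$. The ratio $\operatorname{tr}M/M_{pp'}$ equals $3\varepsilon+36\varepsilon^2$ in the first row and $9\sqrt{20}\,\varepsilon^2$ in the second. In the last row, $\operatorname{tr}M=O(\varepsilon)$. These relations give the stated bounds.

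**Remark 3.1.** *A general diagonal shift can therefore improve on both two-parameter families by an unbounded factor in the rate of convergence. Yet the geometric mean of three excellent shifts can be arbitrarily poor.*

## 4. Conclusions

The mixed splitting class of [4] contains diagonal shifts that are arbitrarily better than its two-parameter members. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm can find them in general, even very roughly. With $k$ scalar parameters on prescribed groups, the optimal MS or HSS factor can be approximated in time with exponent $O(k)$, and this order is optimal under ETH. For the pattern of Theorem 2.3, minimizing the condition number is NP-hard as well.

These are worst-case results for constructed matrices, and they do not exclude good rules for particular Oseen discretizations. Theorems 2.1 and 2.2 concern stationary iterations. Theorem 2.3 concerns the condition number, not the actual number of Krylov steps. The case of unrestricted diagonal shifts with a symmetric (1,1)-block is not settled here.
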